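\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\mb}{\mathbf}
\newcommand{\Cb}{C_{\mb b}}
\newcommand{\btrue}{\mb b_{\mathrm{true}}}
\newcommand{\xtrue}{\mb x_{\mathrm{true}}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hh}{\hat h}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title[UPRE with an inexact noise variance]{Unbiased Predictive Risk Estimation with an Inexact Noise Variance: Sharp Breakdown and Optimal Robustness by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unbiased predictive risk estimator (UPRE) selects a Tikhonov parameter using a value for the noise variance, and in practice that value is inexact. We determine how inexact it may be. For white Gaussian noise and any singular values decreasing to zero, we find the ratio of assumed to true variance below which the error diverges as terms are added to the solution. For $\sigma_i=i^{-\tau}$ with $\tau>1/2$ this threshold is $1/2+1/(4\tau)$, and above it the predictive error has the order of that of the best Tikhonov solution. For $\tau\le1/2$ every underestimate makes the error diverge and every overestimate drives the solution to zero.

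We then prove that optimizing the truncation of the singular value decomposition makes overestimation safe, even for correlated Gaussian noise. Let the noise covariance lie between $\kappa^{-1}$ and $1-\eps$ times the assumed covariance. Choosing both the number of terms and the Tikhonov parameter by UPRE loses at most a factor $(1+\eps)(4\kappa-3)$ against the best such pair. Minimizing UPRE over convex combinations of truncated solutions loses at most $\kappa+\eps$ against the best monotone filter, and no method can guarantee less than $(1-\eps)\kappa$ for all problem sizes. These bounds include an additive term independent of the problem size, and assume nothing about the solution. They hold for the predictive error with any spectrum. With a weighted criterion they hold for the reconstruction error when $\sigma_i/\sigma_{2i}$ is bounded.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
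We consider the recovery of $\xtrue$ from $\mb b=\btrue+\boldsymbol\eta$, where $\btrue=A\xtrue$, $A\in\mathbb R^{m\times n}$ is ill-conditioned, and $\boldsymbol\eta\sim\mathcal N(0,\Cb)$. Let $(\sigma_i,\mb u_i,\mb v_i)$ be the triplets of the singular value decomposition (SVD) of $A$, ordered and scaled so that $1=\sigma_1\ge\sigma_2\ge\cdots$. Tikhonov regularization of the $k$-term truncated SVD (TSVD) gives
\begin{equation}\label{soln}
\mb x_k(\alpha)=\sum_{i=1}^k\gamma_i(\alpha)\frac{s_i}{\sigma_i}\mb v_i,\qquad s_i=\mb u_i^T\mb b,\qquad \gamma_i(\alpha)=\frac{\sigma_i^2}{\sigma_i^2+\alpha^2}=1-\phi_i(\alpha).
\end{equation}
The unbiased predictive risk estimator (UPRE) \cite{Mallows,Vogel} selects $\alpha$ by minimizing
\begin{equation}\label{Uk}
U_k(\alpha)=\sum_{i=1}^k\phi_i^2(\alpha)s_i^2+2\hs^2\sum_{i=1}^k\gamma_i(\alpha),
\end{equation}
where $\hs^2$ is the variance supplied by the user. Renaut, Helmstetter and Vatankhah \cite{RHV} studied the convergence of the minimizer with $k$, gave an algorithm for both $k$ and $\alpha$, and observed that truncation reduces the error. They prefer UPRE to the discrepancy principle because it needs no tolerance factor on the noise level. Their analysis takes $\Cb=\hs^2I$, while their algorithm is run with an estimate. We ask what happens when the estimate is wrong, and whether truncation helps.

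When $\Cb=\hs^2I$ the method is well understood. Its predictive error is close to that of the best parameter for every matrix \cite{Li,Kneip}, and aggregation reduces the excess to $O(\hs^2)$ \cite{BY}. The reconstruction error is treated in \cite{CGPT,Golubev,Lucka,LW}, and the benefit of combining truncation with regularization in \cite{Amini}.

For an inexact variance, the sharp results concern projections. There, underestimation by more than one half causes a breakdown \cite{BM}, and aggregation is robust to moderate errors \cite{Bellec}. Arlot and Bach \cite{AB} identified the minimal penalty for general linear smoothers. Comparing it with the penalty in \eqref{Uk} suggests the lower threshold found below, and that idea is theirs. Guarantees for generalized cross validation, which estimates the variance implicitly, require conditions on the spectrum \cite{Li,CaoG}. Rules for an inexact bound on deterministic noise are given in \cite{HPR}. We are not aware of a result that gives the tolerance of UPRE for a general spectrum, or the smallest loss attainable when the covariance is only known to within a factor.

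\textit{Overview of main contributions.}
Theorem~\ref{thm:break} treats UPRE without a choice of truncation, for white Gaussian noise. One spectral quantity $q\in[0,1]$ governs its behavior as terms are added. If $q>0$, every ratio of assumed to true variance above $1-q/2$ is tolerated, and every ratio below it is catastrophic. If $q=0$, neither underestimation nor overestimation is tolerated. The latter case contains $\sigma_i\asymp i^{-1/4}$, the decay for the two-dimensional Radon transform \cite{Natterer}.

Theorems~\ref{thm:joint}--\ref{thm:lower} show that an optimized truncation removes the dependence on $q$, provided that $\hs^2I$ exceeds $\Cb$ by a margin. The noise is Gaussian but may have arbitrary unknown correlations. If $\sigma_-^2I\preceq\Cb\preceq\sigma_+^2I$, the best factor that can be guaranteed against all monotone filters, up to a remainder independent of the problem size, is exactly $\sigma_+^2/\sigma_-^2$. Minimizing UPRE over convex combinations of TSVD solutions comes arbitrarily close to it. The results cover the predictive error for any spectrum, and the reconstruction error for regular polynomial decay. No Picard condition is used. The key observation is Proposition~\ref{prop:dof}: the degrees of freedom of an optimally truncated filter never exceed twice its risk, in units of the noise variance.

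Section~\ref{sec:motiv} introduces the notation and computes $q$ for the usual degrees of ill-posedness. The theorems are proved in Section~\ref{sec:theory}. Section~\ref{sec:practice} gives the algorithm and a version for white noise of unknown variance, and conclusions follow in Section~\ref{sec:concl}.

\section{Motivating Results}\label{sec:motiv}
\subsection{Filters and Error Measures}
Suppose that the first $r$ triplets are available, with $\sigma_r>0$. Sums without limits run over $1\le i\le r$. We write
\[
s_i=\theta_i+\xi_i,\qquad \theta_i=\mb u_i^T\btrue,\qquad \xi_i=\mb u_i^T\boldsymbol\eta,\qquad \nu_i=E(\xi_i^2).
\]
A \emph{monotone filter} is a vector $h$ with $1\ge h_1\ge\dots\ge h_r\ge0$. It defines the solution $\sum h_is_i\mb v_i/\sigma_i$. Its \emph{truncations} are the filters $h_i1_{i\le l}$, $0\le l\le r$. We use three compact families $\cT\subset\cF\subset\cM$:
\begin{itemize}
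\item $\cT$ contains the Tikhonov filters $\gamma(\alpha)$, $0\le\alpha\le\infty$;
\item $\cF$ contains their truncations, which give the solutions \eqref{soln};
\item $\cM$ contains all monotone filters, which give the convex combinations of the TSVD solutions and zero. It includes Landweber iteration and iterated Tikhonov regularization.
\end{itemize}
For weights $\omega_i>0$ the loss, squared bias and risk are
\[
L(h)=\sum\omega_i(h_is_i-\theta_i)^2,\qquad B(h)=\sum\omega_i(1-h_i)^2\theta_i^2,\qquad R(h)=B(h)+\sum\omega_ih_i^2\nu_i .
\]
The least risks in the three families are denoted by $R_\cT\ge R_\cF\ge R_\cM$. The choice $\omega_i=1$ gives the predictive error and $\omega_i=\sigma_i^{-2}$ gives the reconstruction error. In both cases we omit the part of the error outside the first $r$ triplets. It is the same for all filters, so our upper bounds remain true when it is restored.

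\begin{assumption}[Weights]\label{as:w}
For some $a\ge1$, we have $1=\omega_1\le\omega_2\le\cdots$ and $\omega_k\le a\,\omega_{\lceil k/2\rceil}$ for all $k$.
\end{assumption}
For the predictive error this holds with $a=1$, whatever the spectrum. For the reconstruction error it holds if $\sigma_i/\sigma_{2i}$ is bounded, for example if $\sigma_i\asymp i^{-\tau}$. With $\Omega_k=\sum_{i\le k}\omega_i$ it implies
\begin{equation}\label{growth}
\Omega_k\ge \frac{k\omega_k}{2a},\qquad \omega_k\le a\,k^{\log_2a}.
\end{equation}

\subsection{Regularization Parameter Estimation}
For a general filter the criterion is
\begin{equation}\label{U}
U(h)=\sum\omega_i\left((1-h_i)^2s_i^2+2\hs^2h_i\right).
\end{equation}
If $\omega_i=1$ and $h$ is the filter in \eqref{soln}, then $U(h)=U_k(\alpha)+\sum_{i>k}s_i^2$. The last sum makes different values of $k$ comparable. For $\omega_i=\sigma_i^{-2}$, \eqref{U} is the usual estimator of the reconstruction risk \cite{CGPT}. Up to a constant, the expectation of $U(h)$ is
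\begin{equation}\label{J}
J(h)=R(h)+2\sum\omega_i(\hs^2-\nu_i)h_i .
\end{equation}
The error in the variance thus enters through $h_i$, whereas the true variance enters the risk through $h_i^2$. A long tail of small filter factors can make the former dominate.

\subsection{Degree of Ill-Posedness}
Let $\sigma_i$ be an infinite positive sequence decreasing to zero. Put $D_r(\alpha)=\sum_{i\le r}\gamma_i(\alpha)$ and $V_r(\alpha)=\sum_{i\le r}\gamma_i^2(\alpha)$, and define
\begin{equation}\label{q}
q=\liminf_{\alpha\to0}\frac{V_\infty(\alpha)}{D_\infty(\alpha)}\quad\text{if }\sum_{i\ge1}\sigma_i^2<\infty,\qquad q=0\quad\text{otherwise}.
\end{equation}

\begin{prop}\label{prop:q}
\begin{enumerate}
\item If $0<q'<q$, there is $M$ such that $V_r(\alpha)\ge q'D_r(\alpha)-M$ for all $r$ and $\alpha$.
\item If $q'>q$, there are arbitrarily small $\alpha>0$ for which $V_r(\alpha)\le q'D_r(\alpha)$ for all large $r$.
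\item For $\sigma_i=i^{-\tau}$, $\tau>0$, we have $q=\max(0,1-1/(2\tau))$. For $\sigma_i=\tau^{1-i}$, $\tau>1$, we have $q=1$.
\end{enumerate}
\end{prop}
\begin{proof}
The ratio $V_r/D_r$ is the average of $\gamma_1,\dots,\gamma_r$ with weights $\gamma_i$, so it decreases with $r$. In (1) it is therefore at least $q'$ for all $\alpha$ below some $\alpha_1>0$, and we take $M=D_\infty(\alpha_1)$. Statement (2) follows from \eqref{q} if $\sum_{i\ge1}\sigma_i^2<\infty$. Otherwise $D_r(\alpha)\to\infty$ and $\gamma_i(\alpha)\to0$ for each $\alpha>0$, so $V_r/D_r\to0$.

For $\sigma_i=i^{-\tau}$ with $\tau\le1/2$ the series in \eqref{q} diverges. For $\tau>1/2$, Riemann sums give $\alpha^{1/\tau}D_\infty\to I_1$ and $\alpha^{1/\tau}V_\infty\to I_2$, where $I_p=\int_0^\infty(1+u^{2\tau})^{-p}du$. Integration by parts gives $I_1=2\tau(I_1-I_2)$. For geometric decay, $D_\infty-V_\infty=\sum_{i\ge1}\gamma_i\phi_i\le2/(1-\tau^{-2})$, while $D_\infty\to\infty$.
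\end{proof}

Table~\ref{tab} lists the resulting thresholds. The milder the problem, the more accurately the noise must be known.

\begin{table}[ht]
\caption{The threshold $1-q/2$ of Theorem~\ref{thm:break} for $\sigma_i=i^{-\tau}$ and for severe decay, and the corresponding underestimate of the standard deviation.}\label{tab}
\begin{tabular}{l|cccccc}\hline
$\tau$&$\le1/2$&$3/4$&$1$&$3/2$&$2$&Severe\\ \hline
Variance ratio&$1$&$5/6$&$3/4$&$2/3$&$5/8$&$1/2$\\
Underestimate&$0\%$&$8.7\%$&$13.4\%$&$18.4\%$&$20.9\%$&$29.3\%$\\ \hline
\end{tabular}
\end{table}

\section{Theoretical Results}\label{sec:theory}
We repeatedly use the following form of summation by parts.
\begin{quote}
(S) If $\sum_{l<i\le k}z_i\ge0$ for all $0\le l<k$, and $0\le w_1\le\dots\le w_k$, then $\sum_{i\le k}w_iz_i\ge0$. If also $\sum_{i\le k}z_i=0$, the $w_i$ need not be nonnegative.
\end{quote}
The value of a constant $C$ may change from line to line.

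\subsection{Bounds for the Noise Terms}
The first result is a version, for correlated noise, of the bounds for ordered processes in \cite{Kneip,Golubev}.

\begin{prop}\label{prop:noise}
Suppose Assumption~\ref{as:w} holds, $\Cb\preceq I$, and $0<\zeta\le1$. There is a random variable $W\ge0$, with $E(W)\le C(a,\zeta)$, such that
\begin{align}
\Big|\sum\omega_ig_i(\xi_i^2-\nu_i)\Big|&\le\zeta\sum\omega_ig_i+W,\label{n1}\\
\Big|\sum_{i\le K}\omega_if_i\theta_i\xi_i\Big|&\le\zeta\sum_{i\le K}\omega_if_i\theta_i^2+\zeta\Omega_K+W,\label{n2}\\
\Big|\sum_{i\le K}\omega_i\phi_i(\alpha)\theta_i\xi_i\Big|&\le\zeta\sum_{i\le K}\omega_i\phi_i^2(\alpha)\theta_i^2+\zeta\Omega_K+W.\label{n3}
\end{align}
These hold simultaneously for all $K\le r$, all $\alpha$, and all nonincreasing $g$ and nondecreasing $f$ with values in $[0,1]$. If $\omega_i=1$ for all $i$, the term $\zeta\Omega_K$ may be omitted from \eqref{n2} for $K=r$.
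\end{prop}
\begin{proof}
Since $g_i=\int_0^11_{g_i>u}\,du$, and likewise for $f$, it suffices to treat $g_i=1_{i\le K}$ and $f_i=1_{i>j}$. Fix $K\ge1$.

The sum in \eqref{n1} has the law of $Z=\sum_l\lambda_l(z_l^2-1)$, with independent standard normal $z_l$, $0\le\lambda_l\le\omega_K$ and $\sum_l\lambda_l\le\Omega_K$. We have $\log E(e^{u(z_l^2-1)})\le2u^2$ for $|u|\le1/4$. With $u=\zeta/(4\omega_K)$ this gives $\log E(e^{\pm uZ})\le u\zeta\Omega_K/2$. Since $x_+\le e^{ux}/u$,
\begin{equation}\label{t1}
E(\pm Z-\zeta\Omega_K)_+\le\frac{4\omega_K}{\zeta}\exp\Big(-\frac{\zeta^2\Omega_K}{8\omega_K}\Big).
\end{equation}

Next let $f$ range over the vectors $1_{i>j}$, or over the vectors $\phi(\alpha)$. Put $Z_f=\sum_{i\le K}\omega_if_i\theta_i\xi_i$ and $T_f=\sum_{i\le K}\omega_if_i^2\theta_i^2$. Each family is totally ordered, and $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$. Hence
\[
\operatorname{Var}(Z_f-Z_{f'})\le\omega_K|T_f-T_{f'}|,\qquad \operatorname{Var}(Z_f)\le\omega_KT_f .
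\]
The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} states that, of two bounded Gaussian processes with the same mean, the one whose increments have smaller variances has the smaller expected supremum. We compare $\pm Z_f-\zeta T_f-c$ with $\sqrt{\omega_K}\,\mathcal B(T_f)-\zeta T_f-c$, where $\mathcal B$ is a Brownian motion and $c\ge0$, after adjoining to both processes one index with value zero. The supremum of $\sqrt{\omega_K}\,\mathcal B(t)-\zeta t$ is exponential with mean $\omega_K/(2\zeta)$. Therefore
\begin{equation}\label{t2}
E\Big(\sup_f(\pm Z_f-\zeta T_f)-c\Big)_+\le\frac{\omega_K}{2\zeta}\exp\Big(-\frac{2\zeta c}{\omega_K}\Big).
\end{equation}
Let $W$ be the sum of the positive parts in \eqref{t1} and \eqref{t2}, with $c=\zeta\Omega_K$, over all $K$, both signs and both families. By \eqref{growth}, $E(W)$ is bounded independently of $r$ and $\theta$. For the last assertion add the terms with $K=r$ and $c=0$.
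\end{proof}

\subsection{Breakdown of UPRE without a Choice of Truncation}
In this subsection $\omega_i=1$, $\Cb=\sigma^2I$, and $\hs^2=\rho\sigma^2$ for a fixed $\rho>0$. The singular values are the first $r$ terms of the sequence in \eqref{q}. Let $\alpha_r$ minimize $U_r$ over $[0,\infty]$, and put $\hh=\gamma(\alpha_r)$. We say that $\rho$ is \emph{tolerated} if
\[
E(L(\hh))\le C(R_\cT+\sigma^2)
\]
with $C$ independent of $r$, $\theta$ and $\sigma$. The exact value $\rho=1$ is always tolerated \cite{Kneip}. Almost sure statements refer to a fixed $\theta\in\ell^2$ and one infinite sequence of independent noise coefficients.

\begin{theorem}\label{thm:break}
In this setting the following hold.
\begin{enumerate}
\item If $q>0$, every $\rho>1-q/2$ is tolerated.
\item If $\rho<1-q/2$, then $L(\hh)\to\infty$ almost surely as $r\to\infty$, for every $\theta\in\ell^2$ and $\sigma>0$, although $R_\cT\le\|\theta\|^2$. The reconstruction error, which is at least $L(\hh)$, also diverges.
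\item If $q=0$, no $\rho>1$ is tolerated.
\item If $\sum_{i\ge1}\sigma_i^2=\infty$ and $\rho>1$, then $\alpha_r\to\infty$ and $\|\mb x_r(\alpha_r)\|\to0$ almost surely, for every $\theta\in\ell^2$ and $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\sigma=1$, and write $D(h)=\sum h_i$ and $V(h)=\sum h_i^2$. Expanding \eqref{U} gives
\begin{equation}\label{expand}
U(h)-\sum\xi_i^2=B(h)+V(h)+2(\rho-1)D(h)+N(h),
\end{equation}
where $N(h)=2\sum(1-h_i)^2\theta_i\xi_i-\sum(2h_i-h_i^2)(\xi_i^2-1)$. For fixed $h$ this term has mean zero. By Proposition~\ref{prop:noise}, $|N(h)|\le2\zeta B(h)+2\zeta D(h)+3W$ for all monotone $h$.

(1) Choose $q'\in(0,q)$ with $\beta=q'+2(\rho-1)>0$, take $M$ from Proposition~\ref{prop:q}, and let $\zeta=\min(1,\beta)/4$. Let $g\in\cT$ have risk $R_\cT$. Taking expectations in $U(\hh)\le U(g)$ gives
\[
\tfrac12E(B(\hh))+\tfrac\beta2E(D(\hh))\le R_\cT+2\rho D(g)+M+3E(W).
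\]
Moreover $D(g)\le(R_\cT+M)/q'$, and $L(\hh)\le2B(\hh)+4D(\hh)+2W$ by \eqref{n1}. This proves (1).

(2) By the strong law, $k^{-1}\sum_{i\le k}s_i^2\to1$ almost surely. For each $\zeta>0$ there is thus an almost surely finite $W'$, independent of $r$, with $|\sum_{i\le k}(s_i^2-1)|\le\zeta k+W'$ for all $k$. As in Proposition~\ref{prop:noise}, it follows that for every monotone $h$
\begin{equation}\label{path}
\big|U(h)-U(0)-V(h)-2(\rho-1)D(h)\big|\le2\zeta D(h)+W',\qquad \Big|\sum h_i^2(s_i^2-1)\Big|\le\zeta V(h)+W'.
\end{equation}
Let $\delta=1-\rho$, and choose $\zeta\le\delta/2$ with $2(\delta-\zeta)>q$. By Proposition~\ref{prop:q}(2),
\[
U(\hh)-U(0)\le\inf_\alpha\big(V_r(\alpha)-2(\delta-\zeta)D_r(\alpha)\big)+W'\longrightarrow-\infty .
\]
Here we use that $D_r(\alpha)\ge\frac12\#\{i\le r:\sigma_i\ge\alpha\}$. On the other hand,
\begin{equation}\label{low}
U(\hh)-U(0)\ge-2(\delta+\zeta)D(\hh)-W',
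\end{equation}
so $D(\hh)\to\infty$. Halving $\alpha$ replaces $\gamma_i$ by $4\gamma_i/(1+3\gamma_i)$, which lies between $4\gamma_i-12\gamma_i^2$ and $4\gamma_i$. Comparison with $\alpha_r/2$ therefore gives
\[
U(\hh)-U(0)\le16V(\hh)-2(\delta-\zeta)\big(4D(\hh)-12V(\hh)\big)+W'.
\]
With \eqref{low} this yields $\delta D(\hh)\le40V(\hh)+2W'$, and hence $V(\hh)\to\infty$. Now use \eqref{path} and $L(\hh)\ge\frac12\sum\hh_i^2s_i^2-\|\theta\|^2$.

(3) Let $\delta=\rho-1$ and let $P$ be large. Constants here depend only on $\rho$. By Proposition~\ref{prop:q}(2) there are $r$ and $\alpha_0^2\le1/P$ with
\[
R_0:=D_r(\alpha_0)/P\ge V_r(\alpha_0)\ge1/4 .
\]
Choose $\theta=(\theta_1,0,\dots,0)$ with $\phi_1^2(\alpha_0)\theta_1^2=R_0$, so that $R_\cT\le2R_0$. For $\alpha^2=t\alpha_0^2$ and $1\le t\le P$,
\begin{equation}\label{scales}
\frac{t^2R_0}4\le B(\gamma(\alpha))\le t^2R_0,\qquad \frac{PR_0}{t}\le D_r(\alpha)\le\frac{2PR_0}{t}+2R_0 .
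\end{equation}
The last bound follows by treating $\gamma_i(\alpha_0)\le1/2$ and $\gamma_i(\alpha_0)>1/2$ separately. At $t=P^{1/3}$ the expectation of \eqref{expand} is at most $CP^{2/3}R_0$. With $\zeta=\min(1,\delta)/2$, \eqref{expand} is at least $\delta D(h)-3W$ for every $h$. Hence $E(D(\hh))\le CP^{2/3}R_0$.

By Markov's inequality, \eqref{scales} and monotonicity in $\alpha$, with probability at least $1/2$ we have $\alpha_r^2\ge P^{1/3}\alpha_0^2/C$, and then $B(\hh)\ge P^{2/3}R_0/C$. Since $L(\hh)\ge\frac12B(\hh)-\xi_1^2$, the ratio $E(L(\hh))/(R_\cT+1)$ tends to infinity with $P$.

(4) Use \eqref{path} with $\zeta=\min(1,\rho-1)/2$. From $U(\hh)\le U(0)$ we obtain $D_r(\alpha_r)\le W'/(\rho-1)$. Since $D_r(\alpha)\to\infty$ for each finite $\alpha$, it follows that $\alpha_r\to\infty$. Finally,
\[
\|\mb x_r(\alpha_r)\|^2\le\alpha_r^{-2}\sum\hh_is_i^2\le\alpha_r^{-2}\big(2D_r(\alpha_r)+W'\big)\to0.\qedhere
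\]
\end{proof}

\begin{remark}
The convergence of the parameter with the number of terms, studied in \cite{RHV}, thus depends on the accuracy of $\hs^2$. In case (2) with $\sum_{i\ge1}\sigma_i^2<\infty$, the proof gives $\alpha_r\to0$. In case (4), $\alpha_r\to\infty$. We do not treat the boundary $\rho=1-q/2$ when $q>0$.
\end{remark}

\subsection{Joint Estimation of the Number of Terms and the Parameter}
We return to general weights and allow correlated noise.

\begin{assumption}[Noise Covariance]\label{as:n}
For some $0<\eps<1$ and $\kappa>1$, we have $\kappa^{-1}\hs^2I\preceq\Cb\preceq(1-\eps)\hs^2I$.
\end{assumption}
The estimators below use only $\hs^2$. If the system has been whitened with an approximate covariance, the assumption describes the accuracy of that whitening. In the proofs we scale the data so that $\hs=1$, and then $\kappa^{-1}\le\nu_i\le1-\eps$.

\begin{prop}\label{prop:dof}
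If a monotone filter $h$ has no truncation with smaller risk, then
\[
\sum\omega_i\nu_ih_i\le2R(h).
\]
\end{prop}
\begin{proof}
Let $k$ be the number of nonzero entries of $h$. For each $l<k$, the increase in risk on truncating at $l$ is
\[
\sum_{l<i\le k}\omega_i\big((2h_i-h_i^2)\theta_i^2-h_i^2\nu_i\big)\ge0 .
\]
Apply (S) with the nondecreasing weights $w_i=(1-h_i)^2/(2h_i-h_i^2)$. This gives $B(h)\ge\sum\omega_i\nu_ih_i(1-h_i)^2/(2-h_i)$. Adding the variance term,
\[
R(h)\ge\sum\omega_i\nu_i\frac{h_i}{2-h_i}\ge\frac12\sum\omega_i\nu_ih_i .\qedhere
\]
\end{proof}

The same argument, applied to $U$, bounds the number of terms selected from the data.

\begin{prop}\label{prop:support}
Suppose Assumptions~\ref{as:w} and \ref{as:n} hold with $\hs=1$. Let $\hh$ minimize $U$ over $\cF$ or over $\cM$, and let $k$ be its number of nonzero entries. For any deterministic $0\le j\le r$, the index $K=\max(j,k)$ satisfies
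\[
E(\Omega_K)\le C(a,\eps)\Big(\Omega_j+\sum_{i>j}\omega_i\theta_i^2+1\Big).
\]
\end{prop}
\begin{proof}
Both families are closed under truncation, so $\sum_{l<i\le k}\omega_i((2\hh_i-\hh_i^2)s_i^2-2\hh_i)\ge0$ for all $l<k$. Apply (S) with $w_i=1_{i>j}/(2\hh_i-\hh_i^2)$. Since $2/(2-\hh_i)\ge1$, we obtain
\[
\sum_{j<i\le K}\omega_i(s_i^2-1)\ge0 .
\]
Now $s_i^2\le(1+\eps/2)\xi_i^2+3\theta_i^2/\eps$, and \eqref{n1} gives $\sum_{j<i\le K}\omega_i\xi_i^2\le(1-\eps)(\Omega_K-\Omega_j)+2\zeta\Omega_K+2W$. Therefore
\[
\frac\eps2(\Omega_K-\Omega_j)\le3\zeta\Omega_K+3W+\frac3\eps\sum_{i>j}\omega_i\theta_i^2 .
\]
Take $\zeta=\eps/12$.
\end{proof}

\begin{theorem}\label{thm:joint}
Suppose Assumptions~\ref{as:w} and \ref{as:n} hold, and let $\hh$ minimize $U$ over $\cF$, that is, jointly over $k$ and $\alpha$. Then, for every $\xtrue$ and $r$,
\[
E(L(\hh))\le(1+\eps)(4\kappa-3)R_\cF+C(a,\eps)\,\hs^2 .
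\]
\end{theorem}
\begin{proof}
Let $g\in\cF$ have risk $R_\cF$, and put $J=J(g)$ as in \eqref{J}. Since $1-\nu_i\le(\kappa-1)\nu_i$, Proposition~\ref{prop:dof} gives $J\le(4\kappa-3)R_\cF$. It remains to prove that $E(L(\hh))\le(1+\eps)J+C$.

Let $j=\#\{i:g_i>1/2\}$. Then $\sum_{i>j}\omega_i\theta_i^2\le4J$ and $\Omega_j\le2\sum\omega_ig_i\le J/\eps$. With $k$ and $K$ as in Proposition~\ref{prop:support}, it follows that $E(\Omega_K)\le C(J+1)$. Define
\[
\tilde U(h)=U(h)-U(0)+\sum\omega_i\theta_i^2+2\sum_{i\le j}\omega_i\theta_i\xi_i .
\]
Then $\tilde U(\hh)\le\tilde U(g)$ and $E(\tilde U(g))=J$. Put $Y=\sum\omega_i\hh_i(1-\xi_i^2)$. Because $\hh_i=0$ for $i>K$, direct expansion gives
\begin{align*}
\tilde U(\hh)&=B(\hh)+\sum\omega_i\hh_i^2\xi_i^2+2Y+2\sum_{i\le K}\omega_i\big((1-\hh_i)^2-1_{i>j}\big)\theta_i\xi_i\\
&=L(\hh)+2Y+2\sum_{i\le K}\omega_i\big((1-\hh_i)-1_{i>j}\big)\theta_i\xi_i .
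\end{align*}

Let $\zeta\le\eps$ and $X=\zeta(B(\hh)+J+\Omega_K)+W$. By \eqref{n1}, $Y\ge-W$. By \eqref{n2}, $|\sum_{i\le K}\omega_if_i\theta_i\xi_i|$ is at most $X$ for $f_i=(1-\hh_i)^2$, and at most $4X$ for $f_i=1_{i>j}$. For $f_i=1-\hh_i$, let $\alpha$ be the selected parameter and write
\[
1-\hh_i=\phi_i(\alpha)+1_{i>k}-\phi_i(\alpha)1_{i>k}.
\]
The first term is at most $1-\hh_i$, so \eqref{n3} applies to it. The other two are nondecreasing and at most $(1-\hh_i)^2$, so \eqref{n2} applies to them. Together they give the bound $3X$. Hence
\[
\max\big(B(\hh),L(\hh)\big)\le\tilde U(g)+16X .
\]
Taking $\zeta=\min(\eps,1/32)$ shows first that $E(B(\hh))\le C(J+1)$. For any $\zeta\le\eps$ we then have $E(L(\hh))\le J+C\zeta(J+1)+16E(W)$, with $C$ independent of $\zeta$. Choose $\zeta$ so that $C\zeta\le\eps$.
\end{proof}

\begin{remark}
Since $R_\cF\le R_\cT$, the bound also holds against the best untruncated Tikhonov solution. The factor tends to one as $\kappa\to1$, uniformly over the admissible spectra. By Theorem~\ref{thm:break}(3), UPRE over $\cT$ admits no finite factor when $q=0$, however slight the overestimate. The rule analyzed here minimizes \eqref{U} over $k$, and differs from the stopping rule in \cite{RHV}.
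\end{remark}

\subsection{The Optimal Factor}
The minimizer of $U$ over $\cM$ is explicit \cite{BD,MFS}. Let $G_1\ge\dots\ge G_r$ be the successive slopes of the least concave majorant of the points $(\Omega_l,\sum_{i\le l}\omega_is_i^2)$, $0\le l\le r$. Thus $G$ is the weighted nonincreasing least squares fit to the $s_i^2$. Call a maximal interval on which $G$ is constant a \emph{block}. On each block the terms $\omega_i(s_i^2-G_i)$ sum to zero and have nonnegative tail sums. By (S),
\begin{equation}\label{iso}
\sum\omega_i\mu_i(s_i^2-G_i)\ge0\quad\text{if $\mu$ is nondecreasing within each block,}
\end{equation}
with equality if $\mu$ is constant on each block. Taking $\mu_i=(1-h_i)^2$ and minimizing term by term shows that $U$ is minimized over $\cM$ by
\begin{equation}\label{t}
t_i=\big(1-\hs^2/G_i\big)_+ .
\end{equation}
When the variances are known, the monotone oracle can be matched asymptotically by blockwise shrinkage \cite{CT}. The next two theorems identify what is possible when they are not.

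\begin{theorem}\label{thm:iso}
Suppose Assumptions~\ref{as:w} and \ref{as:n} hold. For every $\xtrue$ and $r$, the filter \eqref{t} satisfies
\[
E(L(t))\le(\kappa+\eps)R_\cM+C(a,\eps,\kappa)\,\hs^2 .
\]
\end{theorem}
\begin{proof}
Let $h\in\cM$ have risk $R_\cM$. Put $k=\#\{i:t_i>0\}$, $j=\#\{i:\kappa(1-h_i)^2<1\}$ and $K=\max(j,k)$. For $i\le j$ we have $h_i>1-\kappa^{-1/2}$, and for $i>j$ we have $(1-h_i)^2\ge1/\kappa$. Proposition~\ref{prop:support} therefore gives
\begin{equation}\label{OK}
E(\Omega_K)\le C(R_\cM+1).
\end{equation}

\emph{Step 1: one coefficient.} Let $\bar G_i=\max(G_i,1)$, so that $t_i=1-1/\bar G_i$, and drop the index. The function $p(u)=(1-u)^2(\bar G-\nu)+u^2\nu$ has minimum $p_0=\nu(\bar G-\nu)/\bar G$, and $p(t)=p_0+(1-\nu)^2/\bar G$. Since $0\le1-\nu\le\bar G-\nu$ and $1-\nu\le(\kappa-1)\nu$, we have $p(t)\le\kappa p_0\le\kappa p(h)$. With $\mu^0=\kappa(1-h)^2-(1-t)^2$ this is equivalent to
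\begin{equation}\label{scalar}
\kappa\big((1-h)^2\theta^2+h^2\nu\big)-\big((1-t)^2\theta^2+t^2\nu\big)\ge\mu^0(\theta^2+\nu-\bar G).
\end{equation}
For $i>K$ we have $t=0$ and $\mu^0\ge0$, so the left side is nonnegative. Hence \eqref{scalar} also holds with $\mu^0_i$ replaced by $\mu_i=\mu_i^01_{i\le K}$.

\emph{Step 2: the risk.} We have $\mu_i=\mu_i^0$ for $i\le k$, and $\mu_i=\min(\mu_i^0,0)$ for $i>k$. Thus $\mu$ is nondecreasing within each block, and $\mu_i(G_i-\bar G_i)\ge0$. By \eqref{iso}, $\sum\omega_i\mu_i(s_i^2-\bar G_i)\ge0$. Summing \eqref{scalar} with weights $\omega_i$ now gives
\[
R(t)\le\kappa R_\cM+\sum_{i\le K}\omega_i\big(\kappa(1-h_i)^2-(1-t_i)^2\big)\big(2\theta_i\xi_i+\xi_i^2-\nu_i\big).
\]
Let $S=B(t)+R_\cM+\Omega_K$ and $X=\zeta S+W$. We bound the terms linear in $\xi$ by \eqref{n2}. For the quadratic terms we use \eqref{n1}, after writing $(1-h_i)^21_{i\le K}=1_{i\le K}-(2h_i-h_i^2)1_{i\le K}$, and likewise for $t$. The result is
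\begin{equation}\label{Rt}
R(t)\le\kappa R_\cM+8\kappa X .
\end{equation}
Taking $\zeta=1/(16\kappa)$, and using $B(t)\le R(t)$ and \eqref{OK}, shows that $E(S)\le C(R_\cM+1)$.

\emph{Step 3: the loss.} Now let $0<\zeta<1$ be arbitrary. We have
\[
L(t)-R(t)=\sum\omega_it_i^2(\xi_i^2-\nu_i)-2\sum_{i\le K}\omega_it_i(1-t_i)\theta_i\xi_i .
\]
The first sum is at most $X$. To bound the second, let $\beta=\zeta^{1/2}$ and $l=\#\{i:1-t_i<\beta\}$. The vectors $(1-t_i)1_{i>l}$ and $(1-t_i)^21_{i>l}$ are nondecreasing and at most $(1-t_i)^2/\beta$. Their difference is $t_i(1-t_i)1_{i>l}$. By \eqref{n2}, the part of the second sum with $i>l$ has modulus at most $2X/\beta$.

For $i\le l$ we use $\theta_i=s_i-\xi_i$ to get
\[
|t_i(1-t_i)\theta_i\xi_i|\le\tfrac12\beta^{-1/2}(1-t_i)^2s_i^2+2\beta^{1/2}\xi_i^2 .
\]
The indices $i\le l$ form a union of blocks on which $G_i=1/(1-t_i)$, so
\[
\sum_{i\le l}\omega_i(1-t_i)^2s_i^2=\sum_{i\le l}\omega_i(1-t_i)\le\beta\Omega_K .
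\]
Also $\sum_{i\le l}\omega_i\xi_i^2\le2\Omega_K+W$ by \eqref{n1}. Combining these bounds with \eqref{Rt},
\[
L(t)\le\kappa R_\cM+C\kappa\big(\zeta^{1/4}S+\zeta^{-1/2}W\big),
\]
with an absolute constant $C$. Take expectations and choose $\zeta$ small in terms of $a$, $\eps$ and $\kappa$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\sigma_-<\sigma_+$ and $\kappa_0=\sigma_+^2/\sigma_-^2$. Consider any sequence of problems with $r\to\infty$ and weights satisfying Assumption~\ref{as:w}. Suppose that there are constants $\lambda,M\ge0$, and for each problem an estimator $\hat{\mb x}$ of any form, with
\begin{equation}\label{claim}
E\sum\omega_i(\sigma_i\mb v_i^T\hat{\mb x}-\theta_i)^2\le\lambda R_\cM+M
\end{equation}
for all $\xtrue$ and all $\sigma_-^2I\preceq\Cb\preceq\sigma_+^2I$. Then $\lambda\ge\kappa_0$. If \eqref{claim} holds with $R_\cF$ in place of $R_\cM$, then $\lambda\ge\kappa_0-1$.
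\end{theorem}
\begin{proof}
Let $\Delta=\sigma_+^2-\sigma_-^2$. In the first model $\xtrue=0$ and $\Cb=\sigma_+^2I$. In the second, $\xtrue=\sum\theta_i\mb v_i/\sigma_i$ with independent $\theta_i\sim\mathcal N(0,\Delta)$, and $\Cb=\sigma_+^2I-\Delta\sum\mb u_i\mb u_i^T$. The data have the same law in both models.

In the first model $R_\cM=R_\cF=0$, so $E\sum\omega_i(\sigma_i\mb v_i^T\hat{\mb x})^2\le M$. The same bound therefore holds in the second. By the triangle inequality, the average loss in the second model is at least $(\sqrt{\Delta\Omega_r}-\sqrt M)_+^2$. In that model the constant filter $h_i=1-1/\kappa_0$ has average risk $\Delta\Omega_r/\kappa_0$, and the filter $h_i=1$, which belongs to $\cF$, has risk $\sigma_-^2\Omega_r$. Average \eqref{claim}, divide by $\Delta\Omega_r$, and let $r\to\infty$.
\end{proof}

\begin{corollary}[Cost of an Inexact Covariance]\label{cor:exact}
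Suppose Assumption~\ref{as:w} holds with a fixed $a$ along a sequence of problems with $r\to\infty$. The infimum of the factors $\lambda$ for which \eqref{claim} is attainable, for some $M$, is exactly $\sigma_+^2/\sigma_-^2$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:iso} with $\hs^2=\sigma_+^2/(1-\eps)$ and $\kappa=\kappa_0/(1-\eps)$, and let $\eps\to0$. The converse is Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
If $r=m$, both noise models in the proof of Theorem~\ref{thm:lower} are white. For square systems of full rank, unknown correlations therefore cost no more, in this factor, than an unknown variance. The theorem also shows that the factor in Theorem~\ref{thm:joint} has the right order for large $\kappa$. We do not claim that $4\kappa-3$ is sharp.
\end{remark}

\section{Practical Application}\label{sec:practice}
\subsection{Algorithm}
Algorithm~\ref{alg} computes the filter of Theorem~\ref{thm:iso}. It needs an upper bound for the noise but no lower bound, and it involves no search over $\alpha$. Once the $s_i$ are known, the filter costs $O(r)$ operations. If a solution of the form \eqref{soln} is preferred, Theorem~\ref{thm:joint} applies instead. For each trial $\alpha$, the best $k$ is then found by one cumulative sum of $\omega_i(2\hs^2\gamma_i-(2\gamma_i-\gamma_i^2)s_i^2)$.

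\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\KwIn{$r$ singular triplets; data $\mb b$; bound $\sigma_+^2\ge\|\Cb\|_2$; margin $\eps$; weights $\omega_i$}
\KwOut{regularized solution $\mb x$; number of terms $k$}
$\hs^2\leftarrow\sigma_+^2/(1-\eps)$; start a block for each $i$, with value $s_i^2$ and weight $\omega_i$\;
\While{some block has a value no larger than that of the next block}{merge the two, adding their weights and taking the weighted mean of their values\;}
$G_i\leftarrow$ value of the block containing $i$; \ $k\leftarrow\#\{i:G_i>\hs^2\}$\;
\Return{$k$ and $\mb x=\sum_{i\le k}(1-\hs^2/G_i)(s_i/\sigma_i)\mb v_i$}
\caption{Robust Truncated UPRE Filter}\label{alg}
\end{algorithm}

\begin{remark}[Approximate SVD]
Let $Q$ have orthonormal columns and be independent of the noise, as for a randomized range finder. The nonzero triplets of $AQQ^T$ satisfy $A\mb v_i=\sigma_i\mb u_i$. For the predictive error, Theorems~\ref{thm:joint} and \ref{thm:iso} thus apply unchanged, the comparison being with the best filter on these triplets.
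\end{remark}

\subsection{White Noise of Unknown Variance}
The residual of the $r$-term TSVD gives a variance estimate that is biased upward by the unresolved signal. By Theorem~\ref{thm:joint}, that is the safe direction.

\begin{corollary}[Unknown Variance]\label{cor:unknown}
Suppose Assumption~\ref{as:w} holds, $\Cb=\sigma^2I$ with $\sigma>0$ unknown, $r\le m/2$, and $0<\eps\le1/4$. Let $\hh$ minimize $U$ over $\cF$ with
\[
\hs^2=\frac{1+3\eps}{m-r}\Big(\|\mb b\|^2-\sum s_i^2\Big).
\]
Then, with $T=\|\btrue\|^2-\sum\theta_i^2$,
\[
E(L(\hh))\le\Big(1+16\eps+\frac{18T}{m\sigma^2}\Big)R_\cF+C(a,\eps)\Big(\sigma^2+\frac Tm\Big).
\]
\end{corollary}
\begin{proof}
The estimate $\hs^2$ is independent of $s_1,\dots,s_r$, and $E(\hs^2)\le(1+3\eps)(\sigma^2+2T/m)$. Let $\mathcal E$ be the event $(1-\eps)\hs^2<\sigma^2$. We have $(1+3\eps)(1-\eps)\ge1+\eps$, and a noncentral $\chi^2$ variable stochastically dominates the central one. The bound $\Pr(\chi^2_N\le(1-x)N)\le e^{-Nx^2/4}$ from \cite[Lemma 1]{LM} then gives $\Pr(\mathcal E)\le e^{-\eps^2m/32}$. By \eqref{growth}, $\Pr(\mathcal E)\Omega_r\le C(a,\eps)$.

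Comparison with the filter $h_i=1$ gives $U(\hh)\le2\hs^2\Omega_r$, and so $L(\hh)\le4\hs^2\Omega_r+2\sum\omega_i\xi_i^2$. The event $\mathcal E$ therefore contributes at most $C\sigma^2$ to $E(L(\hh))$. On its complement we apply Theorem~\ref{thm:joint} conditionally on $\hs$, with $\kappa=\hs^2/\sigma^2$. This contributes at most
\[
(1+\eps)\big(4E(\hs^2)/\sigma^2-3+3\Pr(\mathcal E)\big)R_\cF+C\,E(\hs^2).
\]
Since $R_\cF\le\sigma^2\Omega_r$, the result follows.
\end{proof}

For the predictive error, Corollary~\ref{cor:unknown} needs no condition on the singular values. Its factor is close to one whenever $\eps$ is small and the unresolved signal energy $T$ is small compared with the total noise energy $m\sigma^2$.

\section{Conclusions}\label{sec:concl}
For white Gaussian noise, the accuracy with which UPRE needs the variance is determined by the spectral quantity $q$, and for $q=0$ no fixed relative error is tolerated as the number of terms grows. The cause is the tail of small Tikhonov filter factors. An optimally truncated filter cannot have such a tail unless the signal justifies it. With the truncation optimized, an upper bound for the covariance is enough, even for correlated Gaussian noise. The best factor against the monotone filters is then the ratio of the covariance bounds, and Algorithm~\ref{alg} comes arbitrarily close to it. Truncation, used in \cite{RHV} to reduce the cost and the error, thus also makes the parameter choice robust.

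The reconstruction bounds do not cover severe decay, for which a logarithmic loss is unavoidable even with known variance \cite{Tsybakov}. The additive constants have not been optimized, and no numerical experiments are reported. The sharp factor for Theorem~\ref{thm:joint} and the extension to non-Gaussian noise remain open.

\end{document}
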